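\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{properties}[theorem]{Properties}

\newcommand{\til}{\mathord{\sim}}
\newcommand{\ex}[1]{\Theta^{\oplus}_{#1}}
\newcommand{\post}[1]{(\Theta^{\oplus}#1)}
\newcommand{\sel}[1]{\gamma_{\leqslant}(\Theta,#1)}
\newcommand{\sur}[1]{\Theta\top #1}

\setlist[description]{noitemsep}

\title{Paraconsistent Partial Meet Abductive Expansion:\\
a Short Proof of the Representation Theorem\\ and Its One Exception}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a 2026 paper \cite{Eliano}, Ulisses Franceschi Eliano carried Pagnucco's abductive expansion over to the paraconsistent logic \textbf{RCbr}. His main theorem states that, over \textbf{RCbr} or classical logic, seven postulates characterize the transitively relational \textit{partial meet} expansions of a belief set $\Theta$. This paper gives a short, self-contained proof, together with a correction that the statement requires. The proof merges three postulates into one and uses the one-clause \textit{revealed preference} relation of choice theory. If the operation also accepts inputs that are already believed, as the original argument tacitly supposes, the theorem is proved for every $\Theta$. If it does not, as the original definition prescribes, the theorem is proved for every $\Theta$ except those with exactly three maximal non-trivial extensions. For these it is shown to be false, and one further postulate is shown to restore it.
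\end{abstract}

\section{Introduction}
\label{sec:intro}

For Charles Sanders Peirce, an inquirer who meets a surprising fact has two tasks: to invent hypotheses that would explain it, and to choose among them.\footnote{See \cite[5.172 and 7.220]{Peirce}. The philosophical background, and the taxonomy of the abductive process drawn from Aliseda \cite{Aliseda}, are discussed in \cite[Sections 1 and 2]{Eliano}.} Pagnucco \cite{Pagnucco} modelled the second task as a belief change operation in the style of Alchourr\'on, G\"ardenfors and Makinson \cite{AGM}. Eliano's system \textbf{AGM}$p_{abd}$ \cite{Eliano} develops this model so that the chosen hypotheses may be contradictory. Its main result \cite[Theorem 6.15]{Eliano} says that an agent obeys seven postulates exactly when her choices are governed by a transitive relation.

The proof in \cite{Eliano}, the only one I know of, follows the plan of \cite{AGM} and \cite{Pagnucco}. It first represents the five basic postulates, then completes the selection function, then defines a relation by three clauses and verifies them in two separate case analyses. Some twenty auxiliary statements are involved. The proof given here has three steps:

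\begin{description}
\item (i) \textit{Removing the hypotheses}: provided that $\varphi$ has some explanation, an extension of the belief set contains one just when it contains $\varphi$;
\item (ii) \textit{Merging the postulates}: extensionality and the two supplementary postulates amount to a single condition, \textit{exchange}, which mentions no compound input;
\item (iii) \textit{Reading off the relation}: put $x\leqslant y$ when $y$ includes the expansion by some member of $x$. Exchange says that being selected passes upwards along $\leqslant$, and this one fact yields both the representation and transitivity.
\end{description}

No preliminary representation theorem and no completion are needed, and no result of \cite{Eliano} is assumed.

The statement itself needs a correction. In \cite{Eliano}, a belief set $\Theta$ may be expanded by $\varphi$ only if it contains neither $\varphi$ nor the strong negation of $\varphi$. The original proof nevertheless expands by the disjunction of two arbitrary inputs, and this disjunction may belong to $\Theta$. There are thus two readings. On the \textit{wide} one, which that proof needs, believed inputs are admitted; I prove the theorem for every $\Theta$. On the \textit{strict} one, which is the official definition, they are not; I prove the theorem whenever the number of maximal non-trivial extensions of $\Theta$ is not three. A single argument covers both (Theorem \ref{thm:main}). It cannot be improved, because the strict statement is false for every remaining $\Theta$ (Theorem \ref{thm:three}).

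Most of the ingredients have a history. The relation in (iii) is the revealed preference of Samuelson \cite{Samuelson}, Arrow \cite{Arrow} and Richter \cite{Richter}. Exchange is a syntactic form of the weak axiom of revealed preference, and (ii) is the counterpart of its equivalence with Arrow's choice axiom. The treatment of belief change through maximal sets is due to Grove \cite{Grove}, and its connection with choice theory was developed by Rott \cite{Rott} and Bonanno \cite{Bonanno}, among others. The observation behind (i) is Eliano's own.\footnote{It is \cite[Lemma 5.7]{Eliano}, proved again below. The device used in (ii), comparing two inputs through their conjunction, also appears in Falakh, Rudolph and Sauerwald \cite{FRS}.}

The familiar short proofs of transitivity use either the union of two menus, as in Hansson \cite{Hansson} and Rott \cite{Rott}, or a menu consisting of exactly three given alternatives, as in Sen \cite{Sen} and Katsuno and Mendelzon \cite{KM}. On the wide reading, step (iii) is a compressed form of the first argument. On the strict reading neither applies: inputs are not closed under disjunction, and in an infinite language three maximal sets need not be singled out by a formula. What is added here is to trim the disjunction so that it leaves out a fourth maximal set. This costs one conjunct, and it also explains the exception.\footnote{For abstract choice functions, the domains on which the weak axiom suffices are characterized by Caradonna \cite{Caradonna}. That result is not used here.}

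\section{The Logics CPL and RCbr}
\label{sec:logic}

Throughout, $\mathbb{L}$ is classical propositional logic \textbf{CPL} or the logic \textbf{RCbr} \cite{CFT,CCF}, with infinitely many variables. Its consequence relation and operator are written $\vdash$ and $Cn$. In \textbf{CPL}, negation is written $\til$.

The connectives of \textbf{RCbr} are $\land,\lor,\to$, a paraconsistent negation $\neg$ and a consistency operator $\circ$. Its axioms are those of positive classical logic, together with
\begin{gather*}
\varphi\lor\neg\varphi,\qquad {\circ}\varphi\to(\varphi\to(\neg\varphi\to\psi)),\\
{\circ}\varphi\lor(\varphi\land\neg\varphi),\qquad \varphi\leftrightarrow\neg\neg\varphi .
\end{gather*}
Theorems are generated by \textit{modus ponens} and by the rules leading from $\varphi\leftrightarrow\psi$ to $\neg\varphi\leftrightarrow\neg\psi$ and to ${\circ}\varphi\leftrightarrow{\circ}\psi$. One writes $\Gamma\vdash\varphi$ if $\varphi$ is a theorem, or $(\gamma_1\land\dots\land\gamma_n)\to\varphi$ is a theorem for some $\gamma_i\in\Gamma$. For a fixed variable $r$, put $\bot=r\land\neg r\land{\circ}r$ and $\til\varphi=\varphi\to\bot$.

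The second displayed axiom gives $\vdash\bot\to\psi$, and positive classical logic with this schema is full classical logic. With the definition of $\vdash$, this gives \textbf{RCbr} the following standard properties, which \textbf{CPL} shares.

\begin{properties}\label{prop:logic}\mbox{}
\begin{description}
\item (i) $\vdash$ is reflexive, monotonic and finitary, and satisfies cut;
\item (ii) $\Gamma\cup\{\varphi\}\vdash\psi$ if and only if $\Gamma\vdash\varphi\to\psi$;
\item (iii) every instance of a classical tautology in $\land,\lor,\to,\til,\bot$ is a theorem.
\end{description}
\end{properties}

Theorem \ref{thm:main} uses nothing else about the logic.\footnote{In particular, it does not use \textit{replacement}. Theorem \ref{thm:three} also uses that $\vdash$ is preserved under uniform substitution and that $\nvdash\bot$. For the latter, note that the axioms and rules of \textbf{RCbr} are sound for two-valued tables in which $\neg$ is classical and ${\circ}\varphi$ is always true.}

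\section{AGM\texorpdfstring{$p_{abd}$}{p} preliminaries}
\label{sec:prelim}

A \textit{belief set} is a set $K=Cn(K)$. A set $\Gamma$ is \textit{non-trivial} if $\Gamma\nvdash\bot$, and a \textit{world} is a maximal non-trivial set. The usual facts about worlds are proved in Appendix \ref{app:A}. Fix a belief set $\Theta$ and put
\[
X=\{w: w\text{ is a world and }\Theta\subseteq w\},\qquad [\varphi]=\{w\in X:\varphi\in w\}.
\]

\begin{definition}[Domains]\label{def:domain}
The strict domain and the wide domain of $\Theta$ are
\[
D_s=\{\varphi:\varphi\notin\Theta\text{ and }\til\varphi\notin\Theta\},\qquad D_w=\{\varphi:\til\varphi\notin\Theta\}.
\]
The letter $D$ stands for either. An operation $\oplus$ on $D$ assigns a set of formulas $\ex{\varphi}$ to each $\varphi\in D$.
\end{definition}

Thus $\varphi\in D_s$ says that $(\Theta,\varphi)$ is an \textit{appropriate pair} in the sense of \cite{Eliano}. The next lemma takes the place of closure under disjunction.

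\begin{lemma}\label{lem:domain}\mbox{}
\begin{description}
\item (i) If $\varphi\in D$, $\chi\vdash\varphi$ and $\til\chi\notin\Theta$, then $\chi\in D$.
\item (ii) If $D=D_w$ or $|X|\neq3$, any three distinct worlds in $X$ have a common element that lies in $D$.
\end{description}
\end{lemma}

\section{AGM\texorpdfstring{$p_{abd}$}{p} abductive expansion - the postulates}
\label{sec:post}

The two definitions of this section come from \cite[Definitions 5.1 and 5.5]{Eliano}.

\begin{definition}[Abductive hypotheses]\label{def:H}
For $\varphi\notin\Theta$,
\[
H(\Theta,\varphi)=\{\alpha:\ \Theta\cup\{\alpha\}\vdash\varphi,\ \ \Theta\cup\{\alpha\}\nvdash\bot,\ \ \alpha\nvdash\varphi\}.
\]
\end{definition}

\begin{definition}[Postulates]\label{def:post}
For an operation on $D$, each of the following is required whenever all its subscripts lie in $D$:
\end{definition}

\begin{description}
\item[$\post1$] $\ex\varphi$ is a belief set \hfill(\textit{closure})
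\item[$\post2$] $\Theta\subsetneq\ex\varphi$ \hfill(\textit{inclusion})
\item[$\post3$] $\ex\varphi\cap H(\Theta,\varphi)\neq\emptyset$ \hfill(\textit{success})
\item[$\post4$] $\ex\varphi\nvdash\bot$ \hfill(\textit{non-triviality})
\item[$\post5$] If $\vdash\varphi\leftrightarrow\psi$, then $\ex\varphi=\ex\psi$ \hfill(\textit{extensionality})
\item[$\post6$] $\ex\varphi\subseteq Cn(\ex{\varphi\lor\psi}\cup\{\varphi\})$ \hfill(\textit{supplementary 1})
\item[$\post7$] If $\til\varphi\notin\ex{\varphi\lor\psi}$, then $\ex{\varphi\lor\psi}\subseteq\ex\varphi$ \hfill(\textit{supplementary 2})
\end{description}

On $D_s$ this is exactly the original definition.\footnote{A footnote to the supplementary postulates in \cite[Section 5]{Eliano} confirms that $\ex{\varphi\lor\psi}$ is available only when $(\Theta,\varphi\lor\psi)$ is appropriate.} The additional inputs $\varphi\in\Theta$ of $D_w$ call for no explanation. For them alone, $\post2$ is read with $\subseteq$ and $\post3$ is omitted.

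Call $D$ \textit{explainable} if $H(\Theta,\varphi)\neq\emptyset$ for all $\varphi\in D\setminus\Theta$. This is not automatic (see Subsection \ref{sec:distinctions}), and it will not be a hypothesis of the theorem.

\begin{lemma}\label{lem:basic}
Let $D$ be explainable. For $\varphi\in D\setminus\Theta$, a belief set $K\supseteq\Theta$ meets $H(\Theta,\varphi)$ if and only if $\varphi\in K$. Consequently, $\post1$ - $\post4$ are jointly equivalent to:
\begin{equation}\tag{B}
\text{each }\ex\varphi\text{ is a non-trivial belief set including }\Theta\cup\{\varphi\}.
\end{equation}
\end{lemma}

\begin{lemma}[Exchange]\label{lem:exchange}
Given \textup{(B)}, postulates $\post5$ - $\post7$ are jointly equivalent to the following condition on all $\varphi,\psi\in D$:
\begin{equation}\tag{E}
\text{if }\til\psi\notin\ex\varphi,\text{ then }\ex\varphi\subseteq Cn(\ex\psi\cup\{\varphi\}).
\end{equation}
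\end{lemma}

In words: if the explanation of $\varphi$ leaves $\psi$ open, it can be recovered from the explanation of $\psi$ by adding $\varphi$.

\section{AGM\texorpdfstring{$p_{abd}$}{p} abductive expansion - the construction}
\label{sec:constr}

The construction is that of \cite[Section 6]{Eliano}.

\begin{definition}[Surplus set]\label{def:surplus}
For $\varphi\in D_s$, the surplus set $\sur\varphi$ consists of the sets that are maximal among the non-trivial proper supersets of $\Theta$ meeting $H(\Theta,\varphi)$. For the additional inputs $\varphi\in\Theta$ of $D_w$, put $\sur\varphi=X$.
\end{definition}

\begin{lemma}\label{lem:surplus}
If $D$ is explainable, then $\sur\varphi=[\varphi]$ for every $\varphi\in D$.
\end{lemma}

\begin{definition}[Transitively relational partial meet expansion]\label{def:trpm}
A relation $\leqslant$ on $X$ marks off the sets
\[
\sel\varphi=\{u\in\sur\varphi: v\leqslant u\text{ for all }v\in\sur\varphi\}.
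\]
An operation on $D$ is a transitively relational partial meet abductive expansion if there is a transitive $\leqslant$ such that, for all $\varphi\in D$,
\[
\sel\varphi\neq\emptyset\qquad\text{and}\qquad\ex\varphi=\bigcap\sel\varphi .
\]
\end{definition}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\mathbb{L}\in\{\mathbf{CPL},\mathbf{RCbr}\}$ and let $\Theta$ be a belief set. Suppose that $D=D_w$, or that $D=D_s$ and $|X|\neq3$. An operation on $D$ is a transitively relational partial meet abductive expansion if and only if it satisfies $\post1$ - $\post7$. The ``only if'' direction also holds when $D=D_s$ and $|X|=3$.
\end{theorem}

\subsection{Distinctions between the domains}
\label{sec:distinctions}

Nothing in this subsection is needed for Theorem \ref{thm:main}. Its main purpose is to show that the case left out is a real exception. To that end we must know when hypotheses exist.

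\begin{lemma}\label{lem:H}
For $\varphi\in D_s$, we have $H(\Theta,\varphi)\neq\emptyset$ if and only if some world outside $X$ omits $\varphi$.
\end{lemma}

This corrects \cite[Lemma 5.2]{Eliano}, according to which hypotheses always exist. For instance, there are none for $\Theta=Cn(\{p\})$ and $\varphi=p\to q$. For such a $\Theta$, both sides of Theorem \ref{thm:main} are false.\footnote{For the same reason, the theorem has to be read one belief set at a time: no operation satisfies $\post3$ for all belief sets at once.} One may then prefer to discard the inputs that have no explanation, and the same proof still applies.

\begin{corollary}\label{cor:explainable}
If $|X|\neq3$, the equivalence in Theorem \ref{thm:main} also holds with $D_e=\{\varphi\in D_s:H(\Theta,\varphi)\neq\emptyset\}$ in place of $D$.
\end{corollary}

When $|X|=3$, a strict input leaves at most two worlds open, so nothing prevents the agent from choosing cyclically.

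\begin{theorem}\label{thm:three}
In both logics there are belief sets with $|X|=3$. For each of them, some operation on $D_s$ satisfies $\post1$ - $\post7$ and is not a transitively relational partial meet abductive expansion.
\end{theorem}

Cycles of this kind are familiar in choice theory, and in belief revision without disjunction \cite{DP,FRS}. The remedy is familiar too. The following postulate is a three-step version of the acyclicity schema that Delgrande and Peppas \cite{DP} introduced for Horn revision:

\begin{description}
\item[$\post8$] If $\til\psi\notin\ex\varphi$, $\til\chi\notin\ex\psi$ and $\til\varphi\notin\ex\chi$, then $\til\varphi\notin\ex\psi$ \hfill(\textit{loop})
\end{description}

\begin{corollary}\label{cor:loop}
For every belief set $\Theta$, an operation on $D_s$ is a transitively relational partial meet abductive expansion if and only if it satisfies $\post1$ - $\post8$.
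\end{corollary}

\section{Conclusion and Future Work}

The representation theorem for \textbf{AGM}$p_{abd}$ abductive expansion rests on one condition, exchange, and one relation, revealed preference. It holds for all belief sets on the wide domain. On the strict domain it holds precisely for the belief sets that do not leave exactly three worlds open, and the loop postulate takes care of the rest. Since Theorem \ref{thm:main} uses only Properties \ref{prop:logic}, it applies equally to paraconsistent logics without replacement, such as \textbf{mbC} and \textbf{Cbr}.

Eliano announces a second system, \textbf{AGM}$\circ_{abd}$, in which $\neg$ and $\circ$ are to have epistemic roles. It would be worth checking whether its inputs satisfy Lemma \ref{lem:domain} and whether its postulates again reduce to exchange.

\begin{appendices}

\section{Supplementary Materials}
\label{app:A}

The following facts are standard and will often be used without mention.

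\begin{lemma}[Lindenbaum]\label{lem:worlds}\mbox{}
\begin{description}
\item (i) Each world is a belief set, and membership in it obeys the classical truth tables for $\land,\lor,\to,\til$.
\item (ii) Each non-trivial set is included in a world. Each non-trivial belief set is the intersection of the worlds that include it.
\item (iii) If the world $z$ differs from the worlds $w_1,\dots,w_n$, some formula belongs to every $w_i$ and not to $z$.
\end{description}
\end{lemma}

\begin{proof}
(i) For a world $w$, the set $Cn(w)$ is non-trivial, so it equals $w$. If $\varphi\notin w$, then $w\cup\{\varphi\}\vdash\bot$, so $\til\varphi\in w$. Being non-trivial, $w$ thus contains exactly one of $\varphi$ and $\til\varphi$. The other tables follow from Properties \ref{prop:logic} (iii).

(ii) As $\vdash$ is finitary, Zorn's lemma gives the first claim. If $\delta\notin K=Cn(K)$, then $K\cup\{\til\delta\}$ is non-trivial, and a world including it omits $\delta$.

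(iii) By maximality there are $\delta_i\in w_i\setminus z$. Take $\delta_1\lor\dots\lor\delta_n$.
\end{proof}

\section{Proofs for Sections \ref{sec:prelim}, \ref{sec:post} and \ref{sec:constr}}
\label{app:B}

\subsection{The representation theorem}

\noindent\textbf{Lemma \ref{lem:domain}}: \textit{(i) If $\varphi\in D$, $\chi\vdash\varphi$ and $\til\chi\notin\Theta$, then $\chi\in D$. (ii) If $D=D_w$ or $|X|\neq3$, any three distinct worlds in $X$ share an element of $D$.}

\begin{proof}
(i) It suffices to note that $\varphi\notin\Theta$ implies $\chi\notin\Theta$.

(ii) For $D_w$, take $\til\bot$. Otherwise $X$ has a fourth world, and Lemma \ref{lem:worlds} (iii) gives an $\eta$ that lies in the three worlds but not in the fourth. All four include $\Theta$, so neither $\eta$ nor $\til\eta$ is in $\Theta$.
\end{proof}

\noindent\textbf{Lemma \ref{lem:basic}}: \textit{Let $D$ be explainable. For $\varphi\in D\setminus\Theta$, a belief set $K\supseteq\Theta$ meets $H(\Theta,\varphi)$ if and only if $\varphi\in K$. Hence $\post1$ - $\post4$ amount to \textup{(B)}.}

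\begin{proof}
If $K$ contains a hypothesis, then $K\vdash\varphi$. Conversely, let $\varphi\in K$ and take any $\alpha\in H(\Theta,\varphi)$. Then $\alpha\lor\varphi\in K$. This formula is a hypothesis: $\Theta\cup\{\alpha\lor\varphi\}\vdash\varphi$ by cases, and it inherits the two non-derivability conditions from $\alpha$ because $\alpha\vdash\alpha\lor\varphi$. The last claim follows, the inclusion in $\post2$ being proper for $\varphi\notin\Theta$ because $\varphi\in\ex\varphi$.
\end{proof}

\noindent\textbf{Lemma \ref{lem:exchange}}: \textit{Given \textup{(B)}, postulates $\post5$ - $\post7$ amount to \textup{(E)}.}

\begin{proof}
Assume (E). By (B), its antecedent holds whenever $\varphi\vdash\psi$, and its consequent reads $\ex\varphi\subseteq\ex\psi$ whenever $\psi\vdash\varphi$. So (E) gives $\post5$ when applied to two equivalent formulas in both orders, $\post6$ when applied to the pair $(\varphi,\varphi\lor\psi)$, and $\post7$ when applied to the pair $(\varphi\lor\psi,\varphi)$.

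Conversely, let $\varphi,\psi\in D$ and $\til\psi\notin\ex\varphi$, and put $\chi=\varphi\land\psi$. By (B), $\til\chi\notin\ex\varphi$, so $\til\chi\notin\Theta$. The formulas $\chi\lor\varphi$ and $\chi\lor\psi$ are equivalent to $\varphi$ and $\psi$, respectively; they and $\chi$ lie in $D$ by Lemma \ref{lem:domain} (i). In view of $\post5$, postulates $\post7$ and $\post6$ give, in this order,
\[
\ex\varphi\subseteq\ex\chi\subseteq Cn(\ex\psi\cup\{\chi\}).
\]
The last set is $Cn(\ex\psi\cup\{\varphi\})$, since $\psi\in\ex\psi$.
\end{proof}

\noindent\textbf{Lemma \ref{lem:surplus}}: \textit{If $D$ is explainable, then $\sur\varphi=[\varphi]$ for every $\varphi\in D$.}

\begin{proof}
For $\varphi\in\Theta$, both sides are $X$. Let $\varphi\notin\Theta$. Properly including $\Theta$ and meeting $H(\Theta,\varphi)$ are inherited by supersets, so $\sur\varphi$ consists of the worlds with these two properties. By Lemma \ref{lem:basic}, these are the worlds including $\Theta\cup\{\varphi\}$.
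\end{proof}

\noindent\textbf{Theorem \ref{thm:main}}: \textit{Every transitively relational partial meet abductive expansion on $D$ satisfies $\post1$ - $\post7$. The converse holds if $D=D_w$ or $|X|\neq3$.}

\begin{proof}
If $H(\Theta,\varphi)=\emptyset$ for some $\varphi\in D\setminus\Theta$, then $\post3$ fails and $\sur\varphi=\emptyset$, so both sides are false. Let $D$ be explainable, then. By the preceding lemmas, $\sur\varphi=[\varphi]$, and the postulates amount to (B) and (E).

\medskip
\noindent(Construction $\Rightarrow$ postulates):

Condition (B) holds because $\ex\varphi$ is the intersection of a non-empty subset of $[\varphi]$. For (E), suppose $\til\psi\notin\ex\varphi$, so that some $v\in\sel\varphi$ contains $\psi$. Let $\delta\in\ex\varphi$ and $u\in\sel\psi$. If $\varphi\in u$, then $w\leqslant v\leqslant u$ for all $w\in[\varphi]$, whence $u\in\sel\varphi$ and $\delta\in u$. So $\varphi\to\delta\in u$ in any case. Hence $\varphi\to\delta\in\ex\psi$, as required.

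\medskip
\noindent(Postulates $\Rightarrow$ construction):

For $x,y\in X$, define
\[
x\leqslant y\quad\text{if and only if}\quad\ex\psi\subseteq y\ \text{ for some }\psi\in D\cap x,
\]
and call such a $\psi$ a \textit{witness}. For every $\chi\in D$:
\begin{equation}\tag{$\dagger$}
\text{if }\ex\chi\subseteq x,\quad x\leqslant y\quad\text{and}\quad\chi\in y,\quad\text{then }\ex\chi\subseteq y .
\end{equation}
Indeed, a witness $\psi$ lies in $x$, so $\til\psi\notin\ex\chi$, and (E) gives $\ex\chi\subseteq Cn(\ex\psi\cup\{\chi\})\subseteq y$.

\smallskip
\noindent(1) \textit{Representation.} Let $\varphi\in D$. By (B), there are worlds including $\ex\varphi$, and they lie in $[\varphi]$. Each such world $v$ is in $\sel\varphi$, with $\varphi$ as witness. Conversely, if $u\in\sel\varphi$, then $v\leqslant u$, so $\ex\varphi\subseteq u$ by $(\dagger)$. Thus $\sel\varphi$ is the non-empty set of all worlds including $\ex\varphi$, and its intersection is $\ex\varphi$.

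\smallskip
\noindent(2) \textit{Transitivity.} Let $\psi$ witness $w\leqslant v$ and let $\varphi$ witness $v\leqslant u$, so that $\psi\in w\cap v$ and $\varphi\in v\cap u$. Some $\eta\in D$ lies in $u\cap v\cap w$: if two of these worlds coincide, $\varphi$ or $\psi$ will do, and otherwise Lemma \ref{lem:domain} (ii) applies. Then
\[
\chi=(\varphi\lor\psi)\land\eta
\]
lies in $u\cap v\cap w$, and so in $D$ by Lemma \ref{lem:domain} (i). Take a world $t\supseteq\ex\chi$. It belongs to $X$ and contains $\varphi$ or $\psi$, so $t\leqslant u$ or $t\leqslant v\leqslant u$. Applying $(\dagger)$ once or twice, we get $\ex\chi\subseteq u$. Hence $\chi$ witnesses $w\leqslant u$.
\end{proof}

\subsection{The complementary results}

\noindent\textbf{Lemma \ref{lem:H}}: \textit{For $\varphi\in D_s$, we have $H(\Theta,\varphi)\neq\emptyset$ if and only if some world outside $X$ omits $\varphi$.}

\begin{proof}
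(Only if:) Let $\alpha\in H(\Theta,\varphi)$. Since $\alpha\nvdash\varphi$, some world contains $\alpha$ and omits $\varphi$. It cannot include $\Theta$, since $\Theta\cup\{\alpha\}\vdash\varphi$.

(If:) Let the world $z\notin X$ omit $\varphi$. Take $\delta\in\Theta\setminus z$ and put $\alpha=\delta\to\varphi$. Then $\Theta\cup\{\alpha\}$ has the same consequences as $\Theta\cup\{\varphi\}$, which is non-trivial. Moreover $\alpha\in z$, so $\alpha\nvdash\varphi$.
\end{proof}

\noindent\textbf{Corollary \ref{cor:explainable}}: \textit{If $|X|\neq3$, the equivalence in Theorem \ref{thm:main} holds for $D_e$.}

\begin{proof}
The proof of the theorem applies to any subset of $D_w$ with the two properties of Lemma \ref{lem:domain}. We may assume $D_e\neq\emptyset$, so that some world $z$ lies outside $X$. Property (i) follows from Lemma \ref{lem:H}, since a world omitting $\varphi$ omits every $\chi$ with $\chi\vdash\varphi$. For (ii), take $\eta\in D_s$ in the three worlds, and $\eta'$ in the three worlds but not in $z$. Then $\eta\land\eta'\in D_e$, again by Lemma \ref{lem:H}.
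\end{proof}

\noindent\textbf{Theorem \ref{thm:three}}: \textit{Belief sets with $|X|=3$ exist. For each, some operation on $D_s$ satisfies $\post1$ - $\post7$ and is not a transitively relational partial meet abductive expansion.}

\begin{proof}
First, every non-theorem $\varphi$ is omitted by at least four worlds. Take distinct variables $p,q$ occurring in neither $\varphi$ nor $\bot$, and consider the four sets $\{\til\varphi,p',q'\}$ with $p'\in\{p,\til p\}$ and $q'\in\{q,\til q\}$. Substituting $\til\bot$ or $\bot$ suitably for each of $p,q$ turns $p'$ and $q'$ into theorems. So if one of the sets were trivial, we would get $\til\varphi\vdash\bot$, that is, $\vdash\varphi$. The four sets therefore extend to four distinct worlds.

Taking $\varphi=\bot$, we see that there are three distinct worlds. Their intersection is a belief set, and by Lemma \ref{lem:worlds} (iii) no other world includes it.

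Now let $\Theta$ be any belief set with $|X|=3$, say $X=\{w_0,w_1,w_2\}$, with indices taken modulo $3$. By the first paragraph and Lemma \ref{lem:H}, $D_s$ is explainable. A formula $\varphi$ is in $D_s$ just when $[\varphi]$ has one or two elements, so we may define
\[
\ex\varphi=w_i\qquad\text{if }[\varphi]=\{w_i\}\text{ or }[\varphi]=\{w_i,w_{i+1}\}.
\]
Condition (B) is clear. For (E), let $\til\psi\notin\ex\varphi$, that is, $\psi\in\ex\varphi$. If $\varphi\notin\ex\psi$, then $Cn(\ex\psi\cup\{\varphi\})$ is the whole language. Otherwise the worlds $\ex\varphi$ and $\ex\psi$ both lie in $[\varphi]\cap[\psi]$. Either this set is a singleton or $[\varphi]=[\psi]$, and in both cases $\ex\varphi=\ex\psi$. So (E) holds, and with it all seven postulates.

Suppose that a transitive $\leqslant$ represents this operation. By Lemma \ref{lem:worlds} (iii), there are $\varphi_i$ with $[\varphi_i]=\{w_i,w_{i+1}\}$. Since $\ex{\varphi_i}=w_i\nsubseteq w_{i+1}$, we must have $\sel{\varphi_i}=\{w_i\}$. Hence $w_i\leqslant w_i$ and $w_{i+1}\leqslant w_i$ for each $i$. From $w_0\leqslant w_2\leqslant w_1$ and $w_1\leqslant w_1$ we obtain $w_1\in\sel{\varphi_0}$, a contradiction.
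\end{proof}

\noindent\textbf{Corollary \ref{cor:loop}}: \textit{For every $\Theta$, postulates $\post1$ - $\post8$ characterize the transitively relational partial meet abductive expansions on $D_s$.}

\begin{proof}
As before, we may assume that $D_s$ is explainable.

\smallskip
\noindent(Construction $\Rightarrow$ postulates): Only $\post8$ is new. Its antecedent provides $x\in\sel\varphi\cap[\psi]$, $y\in\sel\psi\cap[\chi]$ and $z\in\sel\chi\cap[\varphi]$. Every $w\in[\psi]$ satisfies $w\leqslant y\leqslant z\leqslant x$, so $x\in\sel\psi$. As $\varphi\in x$, we get $\til\varphi\notin\ex\psi$.

\smallskip
\noindent(Postulates $\Rightarrow$ construction): The proof of Theorem \ref{thm:main} leaves open only step (2) in the case where $u,v,w$ are distinct and exhaust $X$. Keep its witnesses $\varphi$ and $\psi$. Since $\varphi\in u\cap v$ and $\varphi\notin\Theta$, we have $\varphi\notin w$. Choose $\chi\in D_s$ with $[\chi]=\{u,w\}$. If $\ex\chi\subseteq u$, then $\chi$ witnesses $w\leqslant u$. Otherwise $w$ is the only world including $\ex\chi$, so $\ex\chi=w$. The worlds $u$, $w$ and $v$ then show, respectively, that $\til\chi\notin\ex\varphi$, $\til\psi\notin\ex\chi$ and $\til\varphi\notin\ex\psi$. Postulate $\post8$, with $\psi$ and $\chi$ interchanged, gives $\til\varphi\notin\ex\chi=w$, contradicting $\varphi\notin w$.
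\end{proof}

\end{appendices}

\end{document}
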